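# Can More Representation Backfire?

Claude

*Autonomous unpublished manuscript*

## Abstract

A panel is *$m$-representative* when it mirrors the population on every intersection of up to $m$ features. De Raaij, Procaccia and Psomas bounded the welfare error of the worst such panel for $m\le 2$. We show that, for every fixed $m$, choosing the best panel need not improve on the worst-case bound. This holds for $p$-mean welfare with any finite $p<1$, provided utilities are bounded away from zero when $p\le 0$. We construct populations in which everyone volunteers and $m$-representative panels of the desired size exist, yet all of them have nearly worst-case error and give almost no seats to a vast majority. In the same populations, $(m-1)$-representation admits a perfectly fair lottery over nearly exact panels. For a large number $F$ of binary features, the construction covers every panel size from $F^{3m}$ to $F^{\Omega(F^m)}$ and survives a slack of $\Omega(F^{m/2})$ seats in each quota. Both the slack and the exponent of the largest size are optimal up to constant factors.

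## 1 Introduction

The organizers of a *citizens' assembly* choose a small panel to deliberate on behalf of a large population. They would like the selection to have three properties.

- *Representation:* Designated groups receive their proportional number of seats.
- *Welfare:* The panel evaluates alternatives as the population would.
- *Fairness:* Everyone has a similar chance of being selected.

De Raaij, Procaccia and Psomas [5] established a quantitative link between the first two. They call a panel $m$-representative if it is proportional on all intersections of at most $m$ features. For utilities that are additive across features, they determine the largest error $\varepsilon_m$ that such a panel can make in estimating $p$-mean welfare when $m\in\{1,2\}$. With Nash welfare and utilities in $[1/5,1]$, for instance, $\varepsilon_1\approx 0.155$ and $\varepsilon_2\approx 0.039$. They recommend 2-representation and leave its tradeoff with fairness open.

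Their bounds are tight in the sense that *some* representative panel is bad. The populations that prove tightness, however, also contain an excellent representative panel. One might therefore hope that careful selection does much better than $\varepsilon_m$. This leads to our question:

> *When $m$-representative panels of a given size exist, must one of them be good?*

**Our approach and results.** If seats were divisible the answer would be yes, because a scaled copy of the population meets every quota. With indivisible seats, we show that quotas can be satisfiable and still rule out every panel resembling the population.

In Section 3, we begin with an example with seven features and 29 seats. In it, 2-representation excludes 93% of the population and forces the wrong decision, while 1-representation allows a perfectly fair lottery that always decides correctly.

Our main result, Theorem 4, takes this example to its limit. It applies to fixed $m$, to finite $p<1$ (with positive minimum utility if $p\le0$), and to any sufficiently large number $F$ of binary features. For a constant $c>0$ and every panel size $k$ between $F^{3m}$ and $F^{cF^m}$, it gives a population in which *every* $m$-representative panel of size $k$ has error arbitrarily close to $\varepsilon_m$. Such panels exist, and all of them nearly shut out most of the population. Missing each quota by $cF^{m/2}$ seats does not help, and neither does changing $k$ by a constant factor. Lowering $m$ by one removes the problem. For $m=2$, only $O(\sqrt{\log k/\log\log k})$ features are needed.

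In Section 4, we show that a small constant *relative* tolerance does not help either, using $O(k^{1/m})$ features. In Section 5, we show that the slack and the maximum size in Theorem 4 are optimal up to the value of $c$.

**Related work.** Closest to our work is Example 7 of [5], a population of four in which both 1-representative panels of size two decide wrongly. It concerns exact 1-representation and does not reach $\varepsilon_1$ in general. Benadè, Gölz and Procaccia [2] show that stratifying along a single partition essentially never increases the variance of a group's seat count; our examples rely on overlapping quotas. Flanigan et al. [9, 10] study unfairness caused by self-selection, which plays no role here. De Azevedo and Gölz [4] note that intersectional quotas are generally infeasible, whereas ours are feasible.

Technically, we construct integer programs whose integer solutions are all far from a given fractional one. Eisenbrand and Weismantel [8] bound this distance from above, and Berndt, Jansen and Lassota [3] give exponential lower bounds. Sullivant [15] obtains exponential gaps for binary contingency tables, using margins of growing order. Like him, we move a fraction of the way along a long integer kernel vector. De Loera and Onn [6] encode general integer programs in three-way tables. Growth of order $N^{\Theta(N)}$ from $N$ constraints with small coefficients appears in Alon and Vũ [1], and Podolskii [13] obtains it for polynomials of fixed degree. Hadamard matrices are the classical source of discrepancy lower bounds [14]. What we add is a single construction, made of quotas of fixed order, that has optimal growth, withstands optimal slack, and forces nearly worst-case welfare.

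## 2 Preliminaries

We use the model of [5], with binary features $[F]=\{1,\dots,F\}$. An individual's *type* is the set $y\subseteq[F]$ of features on which they have value 1. A *population* $\mathcal P$ is a finite set of individuals, and a *panel* $\mathcal C$ is any nonempty subset of it. A lottery over panels is *perfectly fair* if it selects all individuals with the same probability.

**Panels and representation.** We identify a panel with the vector $x$ whose entry $x(y)$ counts its members of type $y$. For any real vector $x$ indexed by types, let
$$x[S]=\sum_{y\supseteq S}x(y),\qquad \|x\|_{(m)}=\max_{|S|\le m}|x[S]|.$$
We call $x$ *balanced* if $\|x\|_{(m)}=0$.

An *intersection* is a group defined by fixing the values of at most $m$ features. Its *quota* on a panel of size $k$ is $k$ times its population share.

**Definition 1.** A panel is *$m$-representative with slack $s$* if the seat count of every intersection is within $s$ of its quota, and *$m$-representative* if this holds with $s=0$. It is *$\gamma$-approximately $m$-representative* if every such count is within a factor $1\pm\gamma$ of its quota.

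By inclusion–exclusion, the numbers $x[S]$ with $|S|\le m$ determine the counts of all intersections. Representation "up to rounding," used in the experiments of [5], implies slack 1.

**Alternatives and welfare.** An *alternative* $a$ assigns a nonnegative benefit to each feature value. An individual's utility is the sum of their benefits, and lies in $[u_{\min},1]$, where $0\le u_{\min}<1$. Let $\phi(u)=u^p$ for $p\ne0$ and $\phi(u)=\ln u$ for $p=0$. The *$p$-mean welfare* $u_{\mathcal P,p}(a)$ is obtained by averaging $\phi(\text{utility})$ over $\mathcal P$ and applying $\phi^{-1}$. The panel's welfare $u_{\mathcal C,p}(a)$ is defined in the same way, and its *error* is $|u_{\mathcal C,p}(a)-u_{\mathcal P,p}(a)|$.

We call $(p,u_{\min})$ *regular* if $-\infty<p<1$ and at least one of $p$ and $u_{\min}$ is positive. Then $\phi$ is continuous and strictly monotone on $[u_{\min},1]$. Consequently, welfare is continuous in the $\ell_1$ distance between type distributions, uniformly over alternatives.

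Let $\varepsilon_m=\varepsilon_m(p,u_{\min})$ be the supremum of the error over all feature sets (binary or not), populations, $m$-representative panels and alternatives. Theorems 8 and 9 of [5] give $\varepsilon_1$ and $\varepsilon_2$. For regular parameters $\varepsilon_m>0$. To see this, compare all subsets of $[m+1]$ with those of even size, and note that the $(m+1)$-st finite difference of $\phi$ is nonzero.

**Objectives.** We rule out three goals at once: seating the majority, estimating welfare, and choosing well.

**Definition 2.** A *$\delta$-instance* consists of a population, two alternatives $a,a'$, and a group $\mathcal M$ containing at least a $1-\delta$ fraction of the population. A panel *fails* on this instance if all of the following hold:

1. It gives $\mathcal M$ at most a $\delta$ fraction of its seats.
2. Its error on $a$ is at least $\varepsilon_m-\delta$.
3. It strictly prefers one alternative, although the population's welfare for the other is higher by at least $\varepsilon_m-\delta$.

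Throughout, implied constants may depend on $m$, $p$, $u_{\min}$ and $\delta$.

## 3 Representation with Additive Slack

We first show that moving from 1- to 2-representation can backfire at the scale of an actual assembly.

**Example 3.** There are seven features and $k=29$ seats. The population has 11,600 members: 4,500 of the empty type, 100 of each type of size one, 300 of each type of size two, and 100 of the full type. Each feature has a quota of 5 seats, and each pair of features has a quota of 1.

A 2-representative panel must seat someone of the full type. Otherwise it needs all 21 types of size two, which gives each feature at least 6 seats. That one member fills every pair quota, so the other 28 seats go to four people of each type of size one. The 10,800 people whose types have size zero or two can never be selected.

Table 1 lists three 1-representative panels. View types of size two as edges of $K_7$. Panel $\mathcal C_1$ uses all edges outside a 7-cycle. Panel $\mathcal C_2$ omits the edges $12,34,56,67$ and adds the type $\{6\}$. Panel $\mathcal C_3$ also omits $13$ and also adds $\{1\}$ and $\{3\}$. Choose them with probabilities $1/4$, $1/4$ and $1/2$, permute the features at random, and draw individuals uniformly within types. The expected seat counts are proportional, so this lottery is perfectly fair.

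Table 1: Seats by type size in Example 3

| | size 0 | size 1 | size 2 | size 7 | mean of $\sqrt{\lvert y\rvert}$ |
|---|---|---|---|---|---|
| proportional share | 11.25 | 1.75 | 15.75 | 0.25 | 0.85 |
| $\mathcal C_1$ | 14 | 0 | 14 | 1 | 0.77 |
| $\mathcal C_2$ | 11 | 1 | 17 | 0 | 0.86 |
| $\mathcal C_3$ | 10 | 3 | 16 | 0 | 0.88 |
| 2-representative panel | 0 | 28 | 0 | 1 | 1.06 |

Let $a$ give type $y$ utility $|y|/7$, let $a'$ give everyone $1/7$, and let $p=1/2$. A group prefers $a$ exactly when its entry in the last column exceeds 1. The population and every panel in the lottery prefer $a'$. The 2-representative panel prefers $a$, which loses more than a quarter of the population's welfare.

Our main theorem makes the loss nearly worst-case, for every $m$, even when the quotas are relaxed.

**Theorem 4.** *Fix $m\ge1$, regular $(p,u_{\min})$, and $\delta\in(0,\varepsilon_m)$. There is $c>0$ such that, for all sufficiently large $F$ and every integer $k$ with*
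$$F^{3m}\le k\le F^{cF^m},$$
*there is a $\delta$-instance with $F$ binary features and the following properties.*

*(i) An $m$-representative panel of size $k$ exists.*

*(ii) Every panel of size between $\delta k$ and $k/\delta$ that is $m$-representative with slack $cF^{m/2}$ fails.*

*(iii) There is a perfectly fair lottery over $(m-1)$-representative panels of size $k$, each of whose type distributions is within $\ell_1$ distance $O(F^{2m-1}/k)$ of the population's.*

By continuity, the panels in (iii) have vanishing error on all alternatives, and they all choose correctly between $a$ and $a'$. Part (ii) constrains every selection method, including one that knows the utilities and has unlimited computing time.

The proof has three steps. First, we find a balanced integer vector $g=g^+-g^-$, split into its positive and negative parts. The quotas cannot distinguish a population shaped like $g^+$ from a panel shaped like $g^-$. We attach the two sides of a nearly worst-case welfare example to these two parts, using a constant number of extra features (Appendix A.2).

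Second, we prevent the panel from moving along $g$ toward the population. We design a linear system in which $Q=\Theta(F^m)$ variables must be equal, and their common value $\tau$ is amplified by a factor of order $k$. The panel size forces $|\tau|\le1/2$. These $Q$ variables count seats, so they are integers, and rounding them misses some equation by about $|\tau|\sqrt Q$. Slack $s$ therefore permits only $|\tau|=O(s/\sqrt Q)$.

Third, we express this system of $O(Q)$ equations with only $O(Q^{1/m})$ features. This is possible because each column of a Sylvester–Hadamard matrix is a tensor product of $m$ short sign vectors. The last two steps are in Appendix A.3, and Appendix A.4 completes the proof.

## 4 Representation with Multiplicative Slack

The second relaxation proposed in [5] is relative, so it is far more permissive for large quotas. For a sufficiently small constant tolerance it can backfire as well, although our construction needs more features.

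**Theorem 5.** *Fix $m\ge1$, regular $(p,u_{\min})$, and $\delta\in(0,\varepsilon_m)$. There is $\gamma>0$ such that, for all sufficiently large $k$, there is a $\delta$-instance with $O(k^{1/m})$ binary features in which an $m$-representative panel of size $k$ exists and every $\gamma$-approximately $m$-representative panel of size $k$ fails.*

The reason is that a relative tolerance leaves quotas of a few seats exact, and these can determine the rest of the panel. The proof is in Appendix A.5.

## 5 When Good Panels Exist

We next show that Theorem 4 cannot be pushed further in slack or in panel size. Let $N=\sum_{j\le m}2^j\binom Fj=\Theta(F^m)$ be the number of intersections. For a function $\psi$ from individuals to $[0,1]$, write $\psi(\mathcal C)$ and $\psi(\mathcal P)$ for its averages.

**Theorem 6.** *There is an absolute constant $K$ such that the following holds for every population with $F\ge2$ binary features and every $k\le|\mathcal P|$.*

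*(i) There is a perfectly fair lottery over panels of size $k$ that are $m$-representative with slack $K\sqrt N$, such that for every $\psi$,*
$$\mathbb E\,|\psi(\mathcal C)-\psi(\mathcal P)|\le\sqrt{(N+1)/k}.$$

*(ii) For every $s\ge0$, if some panel of size $k$ is $m$-representative with slack $s$, then there is a lottery over such panels such that for every $\psi$,*
$$\mathbb E\,|\psi(\mathcal C)-\psi(\mathcal P)|\le\sqrt{(N+1)/k}+F^{O(F^m)}/k.$$

Taking $\psi$ to be the indicator of a group controls its share of seats. Taking it to be a rescaling of $\phi(\text{utility})$ controls the error on any given alternative. Hence, for $k\ge F^{3m}$ and a large enough constant $C$, universal failure is impossible for large $F$ once the slack reaches $CF^{m/2}$ or the size reaches $F^{CF^m}$. The proof, in Appendix A.6, combines known rounding techniques; we include it to establish tightness.

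## 6 Discussion

We close with one remedy and one limitation.

**Combining the two relaxations.** The authors of [5] conjecture that a mixture of their two relaxations works best in practice. Our results give a theoretical reason to combine additive and relative slack. Suppose a quota of $T$ seats may be missed by $\gamma T+s$, where $0<\gamma\le1$. By the Chernoff bound, a uniformly random panel exceeds this allowance with probability at most $2e^{-\gamma s/3}$. With $s=O(\gamma^{-1}\log F)$, it therefore meets all quotas with probability 0.99. Neither this additive allowance nor a small constant relative one is safe alone, by Theorems 4 and 5. Together they admit almost every panel.

**Does this happen in real assemblies?** Our populations are adversarial, most possible types are absent from them, and the constants in Theorem 4 are large. We make no claim about the datasets of [5]. Example 3 does show that a successful feasibility check is not sufficient evidence for adopting pairwise quotas. Organizers should also check how many seats the feasible panels can give to each part of the pool, which requires no knowledge of utilities.

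# A Technical Appendices

## A.1 Matching counts with small types

Let $e_T$ be the unit vector of type $T$, and define the linear map
$$\Pi_jx=\sum_{|S|\le j}x[S]\sum_{T\subseteq S}(-1)^{|S\setminus T|}e_T .$$

**Lemma 7.** *The vector $\Pi_jx$ is supported on types of size at most $j$, is integral if $x$ is, and satisfies $(\Pi_jx)[S]=x[S]$ for $|S|\le j$. Its entry at a type $S$ of size $j$ is $x[S]$, and*
$$\|\Pi_jx\|_1\le2^j\sum_{|S|\le j}|x[S]|.$$
*If $x$ is supported on types of size at most $j$, then $\Pi_jx=x$.*

*Proof.* The inner sum in the definition is a vector whose count at $S'$ is 1 if $S'=S$ and 0 otherwise. So $(\Pi_jx)[S']$ equals $x[S']$ for $|S'|\le j$ and vanishes for larger $S'$. A vector is determined by its counts at all sets, which gives the last claim. The other claims can be read off the definition. $\square$

## A.2 From a balanced vector to a population

Fix $m$, regular $(p,u_{\min})$ and $\delta\in(0,\varepsilon_m)$. Utilities will depend only on $t$ *welfare features*. On each of them, the alternative $a$ gives benefit $1/t$ to value 1 and $u_{\min}/t$ to value 0. All other benefits are zero. For a distribution $\mu$ on subsets of $[t]$, let $w(\mu)$ be its $p$-mean welfare for $a$.

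**Lemma 8.** *There are $t$, a constant $K_0$, and rational distributions $\mu,\nu$ on subsets of $[t]$ such that $\mu-\nu$ is balanced, $|w(\mu)-w(\nu)|\ge\varepsilon_m-\delta/4$, and every distribution $\nu'$ satisfies*
$$\|\nu'-\nu\|_1\le K_0\Big(\|\nu'-\nu\|_{(m)}+\sum_{v\notin\operatorname{supp}\nu}\nu'(v)\Big).$$

*Proof.* Take a population, an $m$-representative panel and an alternative with error above $\varepsilon_m-\delta/8$. The utility $U$ of a random member has the same first $m$ moments in the population and in the panel [5, Lemma 13]. Indeed, for $j\le m$, $U^j$ is a linear combination of indicators of intersections.

Given $U$, draw $t$ independent bits with mean $(U-u_{\min})/(1-u_{\min})$. Let $\mu$ and $\nu$ be the resulting distributions for the population and the panel. The counts $\mu[S]$ and $\nu[S]$ are expectations of the same polynomial of degree $|S|$ in $U$, so $\mu-\nu$ is balanced. As $t\to\infty$, the utility of these bits under $a$ converges to $U$ in probability. Thus $|w(\mu)-w(\nu)|>\varepsilon_m-\delta/4$ for some $t$. The pairs of distributions with balanced difference form a rational polytope, so we may take $\mu$ and $\nu$ rational.

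Now consider the polytope of distributions $\nu''$ for which $\mu-\nu''$ is balanced. Since $w$ is a monotone function of a linear functional, it attains its maximum and minimum at vertices. We may therefore replace $\nu$ by a vertex, which is rational, without reducing the gap. Because $\nu$ is a vertex, no nonzero balanced vector is supported on $\operatorname{supp}\nu$. Hence $z\mapsto\|z\|_{(m)}+\sum_{v\notin\operatorname{supp}\nu}|z(v)|$ is a norm, and the inequality follows from the equivalence of norms. $\square$

**The population.** We use the welfare features, a set $Z$ of $m$ *marker features*, and a set of *control features*, all disjoint. There may be further features as padding. For a vector $x$ indexed by types, $\bar x$ denotes its marginal on the control features. The construction takes as input:

- a set $Y$ of types over the control features and a nonzero balanced vector $g=g^+-g^-\in\mathbb Z^Y$;
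- a nonempty set $J$ of *marked types*, each containing a marker feature and having its control part in $Y$;
- an integer $R\ge1$ and the panel size $k$.

Let $D$ be a common denominator of $\nu$. Set
$$E=D\,|\operatorname{supp}g^-|+R|J|,\qquad \theta=\frac{k-E}{\|g^-\|_1},$$
and assume $E<k$. For $y\in\operatorname{supp}g^-$, let $b(y)$ be the least multiple of $D$ strictly greater than $\theta g^-(y)$, and let $b=0$ elsewhere. Then $k-E<\|b\|_1\le k-R|J|$. We can thus choose an integer vector $x^J$ on $J$, with all entries at least $R$, whose total is $k-\|b\|_1\le E$. Define
$$x^0=b\otimes\nu+x^J,\qquad x^*=\theta g^+\otimes\mu+(b-\theta g^-)\otimes\nu+x^J .$$
Here $b\otimes\nu$ puts mass $b(y)\nu(v)$ on the type $y\cup v$, which has no marker or padding features.

Since $g[\emptyset]=0$, we have $\|g^+\|_1=\|g^-\|_1$, so both vectors have total $k$. Both are nonnegative, $x^0$ is integral, $x^*$ is rational, and $\operatorname{supp}x^0\subseteq\operatorname{supp}x^*$. Let $\mathcal P$ be an integral multiple of $x^*$ in which every type that occurs has at least $k/\delta$ individuals. Let $\mathcal M$ consist of the individuals with types in the support of $g^+\otimes\mu$. They form a $1-E/k$ fraction of $\mathcal P$.

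Finally, let $a'$ give everyone the same utility, namely the number between $w(\mu)$ and $w(\nu)$ at distance $\delta/4$ from $w(\nu)$. This use of a constant alternative comes from Theorem 5 of [5].

**Lemma 9.** *The panel $x^0$ is $m$-representative. Moreover, there is $\eta\in(0,\delta)$, depending only on $m,p,u_{\min},\delta$, such that if $E\le\eta k$, then every panel $x$ of any size $k'$ fails whenever*
$$\Big\|\frac{x}{k'}-\frac{x^0}{k}\Big\|_{(m)}\le\eta\qquad\text{and}\qquad\Big\|\frac{\bar x}{k'}-\frac{\bar x^0}{k}\Big\|_1\le\eta .$$

*Proof.* We have $x^*-x^0=\theta(g^+\otimes\mu-g^-\otimes\nu)$. Its count at a set containing a marker or padding feature is zero. At a set of size at most $m$ with control part $S$ and welfare part $S'$, its count is $\theta(g^+[S]\mu[S']-g^-[S]\nu[S'])=0$. So $x^0$ is $m$-representative.

Consider a panel $x$ satisfying the two conditions. By the first, each marker feature appears in at most a fraction $E/k+\eta\le2\eta$ of its seats. Marked types therefore hold at most a fraction $2m\eta$. By the second condition, types whose control part lies in $\operatorname{supp}g^+$ hold at most a fraction $E/k+\eta\le2\eta$. This bounds the share of $\mathcal M$. Every remaining member has a welfare part in $\operatorname{supp}\nu$.

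Let $\nu'$ be the distribution of welfare parts in $x$. The corresponding distribution in $x^0$ is within $\ell_1$ distance $2\eta$ of $\nu$, so $\|\nu'-\nu\|_{(m)}\le3\eta$. Lemma 8 gives $\|\nu'-\nu\|_1\le K_0(2m+5)\eta$. The distribution of welfare parts in $\mathcal P$ is within $2\eta$ of $\mu$.

Choose $\eta\le\delta/2$ small enough that these bounds imply
$$|w(\nu')-w(\nu)|\le\delta/8,\qquad |u_{\mathcal P,p}(a)-w(\mu)|\le\delta/8 .$$
The error on $a$ is then at least $\varepsilon_m-\delta/2$. The utility of $a'$ lies strictly between the panel's and the population's welfare for $a$, at distance at least $\varepsilon_m-5\delta/8$ from the latter. All three conditions of Definition 2 hold. $\square$

## A.3 Constructing the balanced vector

Let $q$ be a sufficiently large power of two, let $Q=q^m$, and let $G$ be a power of two with $Q^3\le G\le Q^{Q/2}$.

### A.3.1 An amplifying system

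Define $\ell\ge1$ by $Q^{\ell+2}\le G<Q^{\ell+3}$, and let $L=\ell+\log_2(G/Q^{\ell+1})$. Then $\ell<L<Q$. Let $H$ be the Sylvester–Hadamard matrix indexed by $\{0,\dots,Q-1\}$. It is a symmetric $\pm1$ matrix with $H^2=QI$ and $H\mathbf 1=Qe_0$. Consider four groups of equations in $\alpha,\beta\in\mathbb R^Q$ and $\lambda_0,\dots,\lambda_L$:
$$
\begin{aligned}
(H\alpha)_i&=\lambda_0\cdot\mathbb 1[i=0] &&(0\le i<Q), &&&(1)\\
\beta_i&=\textstyle\sum_{j<\ell}H_{ij}\lambda_j &&(0\le i<Q), &&&(2)\\
\lambda_{i+1}&=(H\beta)_i &&(0\le i<\ell), &&&(3)\\
\lambda_{i+1}&=2\lambda_i &&(\ell\le i<L). &&&(4)
\end{aligned}
$$
Groups (2) and (3) together say that $\lambda_{i+1}=Q\lambda_i$ for $i<\ell$. We measure an assignment by
$$\Phi=Q\Big(\|\alpha\|_1+\|\beta\|_1+\sum_{j<\ell}|\lambda_j|\Big)+\sum_{j\ge\ell}|\lambda_j| .$$

**Lemma 10.** *The system has an integer solution with $\alpha=\mathbf 1$. If a real assignment satisfies every equation up to an additive error $\sigma\le Q/16$, has $\alpha\in\mathbb Z^Q$, and has $|\lambda_L|\le G/4$, then $\Phi\le40\,G\sigma/\sqrt Q$.*

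*Proof.* Let $\Lambda_j=Q^{j+1}$ for $j\le\ell$ and $\Lambda_j=2^{j-\ell}Q^{\ell+1}$ for $j\ge\ell$, so that $\Lambda_L=G$. Taking $\alpha=\mathbf 1$, $\lambda_j=\Lambda_j$, and $\beta$ as in (2) gives the integer solution.

For an approximate solution, put $\tau_j=\lambda_j/\Lambda_j$. By (2) and (3), $|\lambda_{i+1}-Q\lambda_i|\le(Q+1)\sigma$ for $i<\ell$. Together with (4), this gives $|\tau_{i+1}-\tau_i|\le2\sigma/\Lambda_i$ for all $i<L$. Since $\Lambda_i\ge2^iQ$, any two of the $\tau_j$ differ by at most $4\sigma/Q\le1/4$. As $|\tau_L|\le1/4$, we get $|\tau_0|\le1/2$.

By (1), $\|H(\alpha-\tau_0\mathbf 1)\|_\infty\le\sigma$, and so $\|\alpha-\tau_0\mathbf 1\|_2\le\sigma$. Each $\alpha_j$ is an integer and $|\tau_0|\le1/2$, so $|\alpha_j-\tau_0|\ge|\tau_0|$. Therefore $|\tau_0|\le\sigma/\sqrt Q$, and $|\tau_j|\le\zeta:=5\sigma/\sqrt Q$ for all $j$.

It follows that $\sum_{j<\ell}|\lambda_j|\le2\zeta Q^\ell$ and $\sum_{j\ge\ell}|\lambda_j|\le2\zeta G$. Moreover,
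$$\|\alpha\|_1\le Q|\tau_0|+\sigma\sqrt Q\le\zeta Q,\qquad \|\beta\|_1\le Q(2\zeta Q^\ell+\sigma)\le3\zeta Q^{\ell+1}.$$
Hence $\Phi\le6\zeta Q^{\ell+2}+2\zeta G\le8\zeta G$. $\square$

### A.3.2 Expressing the system through quotas

**Lemma 11.** *Let $r=2^{m+1}$. Over $(4r+3)mq$ features, there are a set $Y$ of $O(Q)$ types that includes all types of size less than $m$, and a subset $W\subseteq Y$ of types of size greater than $m$, such that:*

*(a) Some balanced $g\in\mathbb Z^Y$ is nonzero and equals 1 on $W$.*

*(b) If $z\in\mathbb R^Y$ is integral on $W$, $\|z\|_\infty\le G/4$, and $\|z\|_{(m)}\le s\le\sqrt Q$, then $\|z\|_1=O(Gs/\sqrt Q)$.*

*The implied constants depend only on $m$.*

*Proof.* Write each index $i<Q$ in base $q$ as $(i_1,\dots,i_m)$. A *box* is a set of indices of the form $B=B^1\times\dots\times B^m$. Since $H$ is the $m$-th tensor power of the Sylvester–Hadamard matrix of order $q$, each of its columns splits the indices into at most $2^m$ boxes on which it is constant.

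Move all terms of (1)–(4) to the left. Within one group, the coefficient vector of a variable is either plus or minus a column of $H$, or a signed sum of at most two unit vectors of each sign. On the indices for which that group has an equation, it can therefore be written as
$$\sum_{\rho=1}^r(-1)^\rho\,\mathbf 1_{B_\rho},\qquad\qquad(5)$$
where the $B_\rho$ are boxes. We use one singleton box for each unit vector, and we take unused boxes to be empty.

*The features.* A *grid* is a set of $mq$ features, labeled $(d,j)$ with $d\in[m]$ and $0\le j<q$. In a grid, encode a nonempty box $B$ by the feature set $\{(d,j):j\in B^d\}$, and the empty box by $\emptyset$. *Cell* $i$ is the encoding of $\{i\}$, a set of $m$ features. The encoding of $B$ contains cell $i$ exactly when $i\in B$.

We use $r$ grids for each of the four groups, and three further *name grids* for $\alpha$, $\beta$ and $\lambda$. The equation with index $i$ in a group has $r$ *binding cells* $S_1,\dots,S_r$, where $S_\rho$ is cell $i$ of that group's $\rho$-th grid.

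*The types.* The set $Y$ has three kinds of types.

- Each variable has one *main type*. In the $\rho$-th grid of each group, it contains the encoding of the box $B_\rho$ from (5). In the variable's name grid, it contains the cell of the variable's own index.
- Each equation has the *link types* $S_\rho\cup S_{\rho+1}$ for $1\le\rho<r$.
- The *small types* are all sets of at most $m$ features other than the binding cells.

Main and link types have size at least $2m$. The name cells distinguish main types from each other and from link types. Clearly $|Y|=O(Q)$. Let $W$ be the set of main types of the variables $\alpha_j$.

Given $z\in\mathbb R^Y$, read its entries on the main types as an assignment to the variables. Fix an equation. Let $h_\rho$ be the sum of $z$ over the main types containing $S_\rho$, let $l_\rho=z(S_\rho\cup S_{\rho+1})$, and put $l_0=l_r=0$. No small type contains a binding cell, so
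$$z[S_\rho]=h_\rho+l_{\rho-1}+l_\rho .\qquad\qquad(6)$$
The link terms cancel in the alternating sum. By (5),
$$\sum_{\rho=1}^r(-1)^\rho z[S_\rho]=\text{the left side of the equation minus its right side}.\qquad\qquad(7)$$

*Proof of (a).* Define $g_0$ by placing the integer solution of Lemma 10 on the main types and zero on the small types. For each equation, choose integers $l_1,\dots,l_{r-1}$ in turn so that $g_0[S_1]=\dots=g_0[S_{r-1}]=0$. By (7), $g_0[S_r]=0$ too. By Lemma 7, $g=g_0-\Pi_mg_0$ is integral and balanced, and its entry at every binding cell is zero. So $g\in\mathbb Z^Y$, and $g=1$ on $W$.

*Proof of (b).* By (7), the assignment read from $z$ satisfies every equation up to $\sigma=rs$, which is at most $Q/16$ for large $q$. Lemma 10 gives $\Phi=O(Gs/\sqrt Q)$.

A type $y$ has at most $(|y|+1)^m$ subsets of size at most $m$. Every main type has size $O(q)$, and that of $\lambda_j$ has size at most $4m$ when $j\ge\ell$. Hence
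$$\sum_{y\text{ main}}|z(y)|\,(|y|+1)^m=O(\Phi).$$
In particular, the values $|h_\rho|$ sum to $O(\Phi)$ over all binding cells. By (6), $|l_\rho|\le\sum_{\rho'\le\rho}(|h_{\rho'}|+s)$. So the link types, which have size $2m$, carry total absolute mass $O(\Phi+Qs)$.

Let $z'$ be the restriction of $z$ to main and link types. By Lemma 7, the remaining part is $z-z'=\Pi_m(z-z')=\Pi_mz-\Pi_mz'$. The same lemma and the bounds above give $\|\Pi_mz\|_1=O(Qs)$ and $\|\Pi_mz'\|_1=O(\Phi+Qs)$. Altogether $\|z\|_1=O(\Phi+Qs)$, which is $O(Gs/\sqrt Q)$ because $G\ge Q^3$. $\square$

## A.4 Proof of Theorem 4

Let $q$ be the largest power of two with $(4r+3)mq+t+m\le F$. Then $Q=q^m=\Theta(F^m)$ and $Q\le F^m$. Let $G$ be the least power of two that is at least $4k/\delta$. For small $c$ and large $F$, the assumed range of $k$ gives $Q^3\le G\le Q^{Q/2}$.

Take $Y$, $W$ and $g$ from Lemma 11, and apply the construction of Appendix A.2, padding to exactly $F$ features, with
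$$J=\{y\subseteq[F]:|y\mathbin{\triangle}Z|\le m-1\},\qquad T=2^t|Y|,\qquad R=2^m|J|\,T .$$
Since $|Z|=m$, every type in $J$ contains a marker feature. Its control part has size less than $m$ and so lies in $Y$. We have $|J|=O(F^{m-1})$, $R=O(F^{2m-1})$, and $E=O(F^{3m-2})=o(k)$. Thus we obtain a $\delta$-instance, and Lemma 9 proves (i).

*Proof of (ii).* Let $x$ be a panel of size $k'\in[\delta k,k/\delta]$ that is $m$-representative with slack $s=cF^{m/2}$. Since $x^0$ is $m$-representative, $\|x-(k'/k)x^0\|_{(m)}\le s$. This gives the first condition of Lemma 9 for large $F$.

Let $z=\bar x-(k'/k)\bar x^0\in\mathbb R^Y$. Then $\|z\|_{(m)}\le s\le\sqrt Q$ for small $c$. As a difference of nonnegative vectors with total $k'$, it satisfies $\|z\|_\infty\le k'\le G/4$. The vector $\bar x^0$ vanishes on $W$, because $g$ is positive there and marked types have control parts of size less than $m$. So $z$ is integral on $W$. Lemma 11(b) gives
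$$\frac{\|z\|_1}{k'}=O\Big(\frac{Gs}{k'\sqrt Q}\Big)=O(c),$$
with an implied constant independent of $c$. For small $c$ this is at most $\eta$, and $x$ fails by Lemma 9.

*Proof of (iii).* Round each entry of $x^*$ randomly up or down, preserving its expectation, and call the result $x'$. At most $T$ entries are fractional, none of them in $J$, so $\|x'-x^*\|_1\le T$.

Let $\Pi'$ be $\Pi_{m-1}$ conjugated by the relabeling $y\mapsto y\mathbin{\triangle}Z$. This relabeling only exchanges the two values of each marker feature, so it permutes the intersections of each order. By Lemma 7, $\Pi'z$ is supported on $J$, agrees with $z$ on all intersections of at most $m-1$ features, and has $\|\Pi'z\|_1\le2^m|J|\,\|z\|_1$. Also $\Pi'(x^*-x^0)=0$. Define
$$x=x'-\Pi'(x'-x^*)=x'-\Pi'(x'-x^0).$$

The second expression shows that $x$ is integral. The correction has norm at most $R$, and $x'\ge R$ on $J$, so $x$ is nonnegative. It agrees with $x^*$ on all intersections of at most $m-1$ features, including the total, and it uses only types present in $\mathcal P$. It is therefore an $(m-1)$-representative panel of size $k$, with $\|x-x^*\|_1\le T+R=O(F^{2m-1})$. By linearity $\mathbb E\,x=x^*$, so drawing individuals uniformly within types gives a perfectly fair lottery. $\square$

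## A.5 Proof of Theorem 5

Let $q$ be the least integer with $\binom qm>k$, so $q=O(k^{1/m})$. Use $q$ control features, and let $Y$ consist of the full set $[q]$ and all sets of size at most $m$. Let $g=\Pi_me_{[q]}-e_{[q]}$. Up to exchanging feature values, this is the balanced vector behind Theorem 11 of [5]. It equals $-1$ on $[q]$ and $1$ on every set of size $m$.

Apply Appendix A.2 with $J=\{Z\}$ and $R=1$. The support of $g^-$ has size $O(q^{m-1})$, so $E=o(k)$. Since $\|g^-\|_1=\|g^+\|_1\ge\binom qm>k$, we have $\theta<1$ and $b([q])=D$. The panel $x^0$ is $m$-representative by Lemma 9, and $x^0[S]=D$ for every set $S$ of $m$ control features.

Let $\gamma<1/D$, and let $x$ be a $\gamma$-approximately $m$-representative panel of size $k$. For each such $S$, the integer $x[S]$ must equal $D$. That is, $\bar x(S)=D-\bar x([q])$. These $\binom qm>k$ entries are equal nonnegative integers, so all are zero and $\bar x([q])=D$.

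Hence $z=\bar x-\bar x^0$ is supported on sets of size less than $m$. By Lemma 7,
$$\|z\|_1=\|\Pi_{m-1}z\|_1\le2^m\gamma\sum_{|S|<m}\bar x^0[S]\le2^m\gamma\big(2^mk+D(q+1)^{m-1}\big)=O(\gamma k).$$
Also $\|x-x^0\|_{(m)}\le\gamma k$. For a small enough constant $\gamma$, Lemma 9 shows that $x$ fails. $\square$

## A.6 Proof of Theorem 6

We use two classical results.

- *Spencer's theorem* [14]. There is an absolute constant $K$ such that any collection of at most $N$ vectors in $[-1,1]^N$ has a signed sum of $\ell_\infty$ norm at most $K\sqrt N$.
- *The Steinitz lemma* [11]. Vectors in $[-1,1]^N$ that sum to zero can be ordered so that all partial sums lie in $[-N,N]^N$.

Let $A$ be the incidence matrix of the $N$ intersections and the individuals. One of its rows is all ones. We now regard panels as 0/1 vectors indexed by individuals, and let $\xi^0$ have all entries $k/|\mathcal P|$.

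*Proof of (i).* Start from $\xi=\xi^0$ and follow the cube method [7]. While more than $N$ entries are fractional, choose a nonzero vector in $\ker A$ supported on $N+1$ of them. Move forward or backward along it until an entry reaches 0 or 1, with probabilities that give the step mean zero. This preserves $A\xi$ and ends with at most $N$ fractional entries.

We claim that $\xi$ is now a convex combination of panels $\xi'$ of size $k$ that agree with its integer entries and satisfy $\|A(\xi'-\xi)\|_\infty\le K\sqrt N$. We round bit by bit, as in [12]. Suppose all entries are multiples of $2^{-j}$, where $j\ge1$. Their sum is an integer, so an even number of them are odd multiples. Pair these up, and apply Spencer's theorem to the differences of the paired columns of $A$. Shift the two entries of each pair by $2^{-j}$ in opposite directions according to the resulting signs, multiplied by one common random sign. This step has mean zero, preserves the sum, changes $A\xi$ by at most $2^{-j}K\sqrt N$, and leaves multiples of $2^{-(j-1)}$ in $[0,1]$. Iterating proves the claim for dyadic $\xi$. The general case follows by approximating $\xi$ with dyadic vectors that have the same sum and the same integer entries, since there are finitely many panels.

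Draw $\xi'$ from this convex combination as one final step. The process is a martingale, so the lottery is perfectly fair. Each increment $\Delta_j$ changes at most $N+1$ entries. By orthogonality of increments and Cauchy–Schwarz,
$$\mathbb E\langle\psi,\xi'-\xi^0\rangle^2=\sum_j\mathbb E\langle\psi,\Delta_j\rangle^2\le(N+1)\,\mathbb E\|\xi'-\xi^0\|_2^2\le(N+1)k .$$
Taking square roots and dividing by $k$ proves (i).

*Proof of (ii).* By (i), we may assume $s<K\sqrt N$. We adapt the proximity argument of [8]. Replace each outcome $\xi'$ of the lottery by a panel $\xi''$ of size $k$ with slack $s$ that is closest to it in $\ell_1$.

Let $B=\lceil2K\sqrt N\rceil$. The integer vector $A(\xi'-\xi'')$ is a sum of $B$ auxiliary vectors in $\{-1,0,1\}^N$. Its negative is a sum of $\|\xi''-\xi'\|_1$ signed columns of $A$, one for each individual on whom the panels differ. Order all these vectors by the Steinitz lemma.

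Suppose $\|\xi''-\xi'\|_1>(B+1)(2N+1)^N$. Then $B+2$ partial sums coincide, giving $B+1$ disjoint nonempty segments that sum to zero. One of these contains no auxiliary vector. Changing $\xi''$ to agree with $\xi'$ on the individuals in that segment preserves $A\xi''$ and reduces the distance, a contradiction.

Thus $\|\xi''-\xi'\|_1\le(B+1)(2N+1)^N=F^{O(F^m)}$. The replacement changes $\psi(\mathcal C)$ by at most this quantity divided by $k$, which proves (ii). $\square$
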